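# Fuzzy Arrovian theorems and the size of an infinite society

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregation functions for complete $T$-transitive fuzzy preferences on at least three alternatives that are weakly Paretian, independent of irrelevant alternatives and finitely anonymous. We ask how large the society must be if a unanimous strict preference is to be able to yield an arbitrarily mild social one. The least size is $\aleph_1$, the bounding number $\mathfrak b$, or the first measurable cardinal, according to the behaviour of the t-norm $T$ near 1. In the last case no size suffices if there is no measurable cardinal. For the product and Łukasiewicz t-norms, whether $\aleph_1$ individuals suffice is independent of ZFC. We also settle the corresponding questions for unanimous and for continuous functions.

## 1 Introduction

Arrow's impossibility theorem [1] concerns finite societies. Fishburn [10] showed that every infinite society escapes it, and Kirman and Sondermann [14] traced the escape to free ultrafilters. Full anonymity remains impossible [16], but the outcome can be made invariant under exchanging any two individuals. Later work examined the set-existence principles involved [5, 9]. Once the axiom of choice is granted, however, the size of the infinite society plays no role.

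Fuzzy preferences offer another possible escape [2, 8], whose success depends on the t-norm that defines transitivity. For example, Duddy, Perote-Peña and Piggins [7] find that their model admits non-dictatorial rules exactly when the t-norm has a zero divisor.

Raventós-Pujol [17] brings the two settings together. He shows that every ultrafilter yields an Arrovian aggregation function for complete fuzzy preferences. The outputs of his function are crisp, so the faintest shared preference becomes an absolute social one. He remarks that functions using intermediate degrees may also exist.

This suggests a question that we have not found in the literature: *how large must a society be to treat its members symmetrically and still hold mild preferences?* We call a function *gapless* if pairs on which everybody strictly agrees can receive social preferences arbitrarily close to indifference. Theorem 4.9 shows that a gapless, finitely anonymous Arrovian function exists exactly when the society has at least $\kappa(T)$ members, where $\kappa(T)$ is as follows.

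| Type of $T$ (Definition 3.2) | Examples | $\kappa(T)$ |
|---|---|---|
| I | minimum | $\aleph_1$ |
| II | product, Łukasiewicz | the bounding number $\mathfrak b$ |
| III | drastic | the first measurable cardinal |

In particular, a countable society is never large enough. At or above the threshold, we obtain a function that attains every degree and is also strongly Paretian.

Obstacles of a related kind are known for real-valued welfare functions [3] and for continuous social preferences [6]. Here the obstacle disappears at an exact cardinal. The combinatorics behind $\mathfrak b$ is that of a known fact about vector lattices: $\mathbb R^N$ has the $\sigma$-property if and only if $|N|<\mathfrak b$ (see Hager [11]).

One point of comparison needs care. Theorem 4.9 of [17] asserts that every Arrovian function is governed by a single ultrafilter. This does not hold as stated (Remark 3.4), and we do not use it. The ultrafilter may vary with the individual intensities, and our constructions for types I and II depend on that freedom.

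Section 2 fixes the model, and Section 3 studies single preferences. Section 4 proves the main theorem. Section 5 treats unanimity and continuity. We close with conclusions and open questions.

## 2 Preliminaries

We work in ZFC. Throughout, $X$ is a set of at least three alternatives, $N$ is a society with at least two members, and $T$ is any t-norm [15].

A relation $R:X\times X\to[0,1]$ is *$T$-linear* if, for all $x,y,z\in X$,
$$\max\{R(x,y),R(y,x)\}=1\quad\text{and}\quad R(x,z)\ge T(R(x,y),R(y,z)).$$
These relations form the set $\mathcal{LP}$. We write $x\succsim_R y$ when $R(x,y)=1$. This is a total preorder, with strict part $\succ_R$.

As in [17], we fix a fuzzy strict preference $P_R$. We only use that $P_R(x,y)$ is a function of $(R(x,y),R(y,x))$, nondecreasing in the first entry and nonincreasing in the second, and positive exactly when $x\succ_R y$.

**Definition 2.1.** A function $f:\mathcal{LP}^N\to\mathcal{LP}$ is *Arrovian* if it satisfies:

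- *independence of irrelevant alternatives* (IIA): the restriction of $f(\mathbf R)$ to a pair depends only on the restrictions of the $R_i$ to that pair;
- *weak Pareto*: if $x\succ_{R_i}y$ for all $i$, then $x\succ_{f(\mathbf R)}y$.

It is *strongly Paretian* if always $P_{f(\mathbf R)}(x,y)\ge\inf_iP_{R_i}(x,y)$. It is *dictatorial* if, for some $j\in N$, $x\succ_{R_j}y$ always implies $x\succ_{f(\mathbf R)}y$.

**Definition 2.2.** An Arrovian function $f$:

- is *finitely anonymous* if exchanging the preferences of two individuals never changes its value;
- *ignores finite coalitions* if changing finitely many preferences never changes its value;
- is *gapless* if the degrees $f(\mathbf R)(y,x)$, taken over all $\mathbf R,x,y$ with $x\succ_{R_i}y$ for every $i$, have supremum 1;
- is *sovereign* if, for each pair $x\ne y$, these degrees fill $[0,1)$;
- is *unanimous* if $f(\mathbf R)=R$ whenever $R_i=R$ for all $i$;
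- is *continuous* if each map $\mathbf R\mapsto f(\mathbf R)(x,y)$ is continuous for the distance $\sup_{i,x',y'}|R_i(x',y')-R'_i(x',y')|$.

Unanimous functions are sovereign, and sovereign functions are gapless. An Arrovian function that ignores finite coalitions is finitely anonymous and not dictatorial.

We need one result from the crisp theory.

**Theorem 2.3** (Kirman and Sondermann [14]). *Let a map from all profiles of total preorders on $X$ to total preorders on $X$ satisfy IIA and weak Pareto. Then there is an ultrafilter $\mathfrak U$ on $N$ such that society strictly prefers $x$ to $y$ whenever $\{i:x\succ_i y\}\in\mathfrak U$.*

We also use some standard set theory [4, 13]. An ultrafilter is *free* if it contains no finite set, and *countably complete* if it is closed under countable intersections. If $\mathfrak U$ is countably complete, every function $N\to[0,1]$ is constant on a member of $\mathfrak U$. If it is not, there is a function $g:N\to\mathbb N$ with $\{i:g(i)\ge k\}\in\mathfrak U$ for every $k$. We then say that $g$ *diverges along* $\mathfrak U$.

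Let $\mu$ be the first measurable cardinal. If none exists, we regard $\mu$ as larger than every cardinal. A set $N$ carries a free countably complete ultrafilter if and only if $|N|\ge\mu$.

A family of functions $\mathbb N\to\mathbb N$ is *bounded* if one function dominates each member at all but finitely many arguments. The least size of an unbounded family is $\mathfrak b$. We have
$$\aleph_1\le\mathfrak b\le 2^{\aleph_0}<\mu .$$
If ZFC is consistent, it is consistent both with $\mathfrak b=\aleph_1$ and with $\mathfrak b>\aleph_1$.

## 3 Intensities of linear fuzzy preferences

It is convenient to measure preferences by their distance from indifference. Put
$$a\oplus b=1-T(1-a,1-b),\qquad Da=a\oplus a,$$
and let $D^m$ be the $m$-th iterate of $D$. The operation $\oplus$ is commutative, associative and monotone, and has neutral element 0. Hence $a\oplus b\ge\max\{a,b\}$.

We identify a complete relation $R$ with the skew-symmetric function $r(x,y)=R(x,y)-R(y,x)$. The number $|r(x,y)|$ is the *intensity* of the pair. With $r^+=\max\{r,0\}$ we have $R(y,x)=1-r^+(x,y)$, so $T$-transitivity becomes
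$$r^+(x,z)\le r^+(x,y)\oplus r^+(y,z).\tag{1}$$
Applying (1) in both directions shows that $|r|$ satisfies the same inequality.

The next lemma restates the description of linear preferences in [17, Section 3].

**Lemma 3.1.** *A skew-symmetric function $r:X\times X\to[-1,1]$ is $T$-linear if and only if its relation $\succsim$ is transitive and, whenever $x\succsim y\succsim z$,*
$$\max\{r(x,y),r(y,z)\}\le r(x,z)\le r(x,y)\oplus r(y,z).\tag{2}$$

*Proof.* Inequality (1) implies that $\succsim$ is transitive. Given transitivity, any three alternatives can be labelled so that $x\succsim y\succsim z$. Of the six instances of (1) on them, three have left side 0. The other three are (2). ∎

For positive numbers with $\max\{a,b\}\le c\le a\oplus b$, we write $xyz(a,b,c)$ for a linear preference with
$$r(x,y)=a,\qquad r(y,z)=b,\qquad r(x,z)=c.$$
A linear preference on a subset of $X$ is always extended as in [17, Lemma 3.6]. The remaining alternatives are mutually indifferent, and lie below the given ones with intensity 1.

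**Definition 3.2.** The t-norm $T$ is of:

- *type I* if for every $c>0$ there is $a>0$ with $D^ma<c$ for all $m$;
- *type II* if $\inf_{a>0}Da=0$ and there is $c\in(0,1]$ such that every $a>0$ has $D^ma\ge c$ for some $m$;
- *type III* if $\inf_{a>0}Da>0$.

We set $\kappa(T)=\aleph_1$, $\mathfrak b$ and $\mu$, respectively.

Every t-norm has exactly one type. Type III means that $T$ is discontinuous at $(1,1)$. A continuous t-norm is of type I if its idempotents accumulate at 1, and of type II otherwise.

Our constructions let the most intense of several preferences decide each pair. The idea is akin to the lexicographic rules available under ordinal interpersonal comparisons [12].

**Lemma 3.3.** *Let $(r_\xi)$ be a well-ordered family of $\min$-linear preferences such that $\sup_\xi|r_\xi(x,y)|$ is attained for every pair. Put $r(x,y)=r_\xi(x,y)$, where $\xi$ is the first index attaining it. Then $r$ is $\min$-linear, and therefore $T$-linear for every $T$.*

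*Proof.* Suppose that $r(x,z)>0$. Let $M$ be the largest intensity that any $r_\eta$ gives to $\{x,y\}$ or $\{y,z\}$. Let $\xi$ be the first index attaining $M$ on either pair. By (1), $|r_\eta(x,z)|\le M$ for every $\eta$, with strict inequality when $\eta<\xi$. In particular, $r(x,z)\le M$.

If $r_\xi(x,y)=M$ or $r_\xi(y,z)=M$, then $\xi$ decides that pair. This gives $r(x,z)\le\max\{r^+(x,y),r^+(y,z)\}$, as required.

Otherwise one of these two numbers is $-M$ and the other is less than $M$. Now
$$r_\xi^+(y,x)\le\max\{r_\xi^+(y,z),r_\xi^+(z,x)\},\qquad r_\xi^+(z,y)\le\max\{r_\xi^+(z,x),r_\xi^+(x,y)\},$$
and one of these inequalities forces $r_\xi(z,x)=M$. So $\xi$ decides $\{x,z\}$ and $r(x,z)=-M$, a contradiction. ∎

**Remark 3.4.** Take $T=\min$ and two individuals, and apply Lemma 3.3 to their preferences. The resulting function is Arrovian. It is not dictatorial, since either individual can prevail by being more intense. So Theorem 4.9 and Corollary 4.11 of [17] fail as stated. The difficulty lies in Proposition 4.2 there. Its argument needs an individual with $y\succ x\succ z$ and $r(y,x)=1$ who retains an intensity $r(y,z)<1$, which (2) forbids.

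## 4 Aggregating linear preferences without a gap

Let $W=(0,1]^N$. Operations and inequalities between vectors are taken coordinatewise, with $\vee$ and $\wedge$ denoting maximum and minimum. Numbers are identified with constant vectors, and $\{v\le w\}$ abbreviates $\{i:v_i\le w_i\}$. For a profile we write $\mathbf r(x,y)=(r_i(x,y))_{i\in N}$, and $r$ denotes the social preference. To give a coalition the preference $xyz(u,v,w)$ is to give each member $i$ the preference $xyz(u_i,v_i,w_i)$.

Up to and including Proposition 4.5, $f$ is a fixed Arrovian function. Our starting point is that the crisp theory applies once the intensities are fixed.

**Proposition 4.1.** *For each $w\in W$ there are a unique ultrafilter $\mathfrak U_w$ and a unique number $\Phi(w)\in(0,1]$ such that, whenever $|\mathbf r(x,y)|=w$,*
$$r(x,y)=\begin{cases}\Phi(w)&\text{if }\{i:x\succ_{R_i}y\}\in\mathfrak U_w,\\-\Phi(w)&\text{otherwise.}\end{cases}$$

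*Proof.* Given a profile of total preorders, break ties by a fixed linear order on $X$. Give individual $i$ the intensity $w_i$ on all pairs of distinct alternatives, apply $f$, and keep the resulting preorder. This map satisfies the hypotheses of Theorem 2.3, which provides $\mathfrak U_w$. By IIA, the sign of $r(x,y)$ is as claimed for every profile with $|\mathbf r(x,y)|=w$.

For $A\in\mathfrak U_w$, let $\varphi(x,y,A)$ be the value of $r(x,y)$ when the intensities are $w$ and exactly the members of $A$ prefer $x$. Let $x,y,z$ be distinct, and give $A^c$ the preference $yxz(w,w,w)$.

- If $A$ has $xyz(w,w,w)$, society ranks $x\succ y\succ z$. By (2), $\varphi(x,y,A)\le\varphi(x,z,N)$.
- If $A$ has $xzy(w,w,w)$, society ranks $x\succ z\succ y$, and (2) gives the reverse inequality.

Thus $\varphi(x,y,A)$ depends on neither $A$ nor $y$. Giving everybody $xzy(w,w,w)$ shows that $\varphi(z,y,N)\le\varphi(x,y,N)$, and equality follows by symmetry. So $\varphi$ is a constant $\Phi(w)$. Uniqueness is clear. ∎

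Observe that $f$ is gapless exactly when $\inf_W\Phi=0$, and sovereign exactly when $\Phi(W)=(0,1]$. We next compare different intensity vectors.

**Lemma 4.2.** *Let $v,w\in W$.*

(a) *$\Phi$ is nondecreasing, and $\Phi(v\oplus w)\le\Phi(v)\oplus\Phi(w)$.*

(b) *If $v\le w$ and $\{v=w\}\in\mathfrak U_w$, then $\mathfrak U_v=\mathfrak U_w$ and $\Phi(v)=\Phi(w)$.*

(c) *The pair $(\mathfrak U_{v\vee w},\Phi(v\vee w))$ equals $(\mathfrak U_v,\Phi(v))$ or $(\mathfrak U_w,\Phi(w))$. If $\Phi(v)<\Phi(w)$, it equals the latter.*

(d) *If $\{w\le v\}\in\mathfrak U_w$, then $\Phi(w)\le\Phi(v)$.*

(e) *If $v\le w\le D^mv$ for some $m$, then $\mathfrak U_v=\mathfrak U_w$.*

*Proof.* (a) Give everybody $xyz(v,w,w)$ when $v\le w$, or $xyz(v,w,v\oplus w)$ in general, and apply (2) to society.

(b) Take $A\in\mathfrak U_w$ with $A\subseteq\{v=w\}$. Give $A$ the preference $xyz(w,w,w)$, and $A^c$ the preference $zxy(v,w,w)$. Then $r(x,y)=r(y,z)=\Phi(w)$, so $r(x,z)\ge\Phi(w)$. The pair $\{x,z\}$ has intensity vector $v$, and exactly the members of $A$ prefer $x$. Hence $A\in\mathfrak U_v$ and $\Phi(v)\ge\Phi(w)$. Such sets $A$ generate $\mathfrak U_w$, so the ultrafilters agree. Part (a) gives $\Phi(v)\le\Phi(w)$.

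(c) On some member of $\mathfrak U_{v\vee w}$, the vector $v\vee w$ agrees with $v$ or with $w$. Apply (b), and then (a).

(d) By (b) and (a), $\Phi(w)=\Phi(v\wedge w)\le\Phi(v)$.

(e) First let $m=1$, and take $A\in\mathfrak U_v$. Give $A$ the preference $xyz(v,v,w)$, and $A^c$ the preference $zyx(v,v,w)$. Society ranks $x\succ y\succ z$, so $A\in\mathfrak U_w$. For general $m$, apply this case to consecutive terms of the sequence $w\wedge D^jv$, $j=0,\dots,m$. ∎

Anonymity enters only through the following consequence.

**Lemma 4.3.** *If $f$ is finitely anonymous, every $\mathfrak U_w$ is free.*

*Proof.* Suppose that $\{j\}\in\mathfrak U_w$. Let $\tau$ exchange $j$ with some $k\ne j$. By finite anonymity, $\{k\}\in\mathfrak U_{w\circ\tau}$. The vector $u=w\vee(w\circ\tau)$ is invariant under $\tau$, so $\mathfrak U_u$ is too. By Lemma 4.2(c), $\mathfrak U_u$ contains $\{j\}$ or $\{k\}$. It therefore contains both, which is impossible. ∎

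The next lemma is the source of countable completeness.

**Lemma 4.4.** *Let $v\in W$, and let $u^0\ge u^1\ge\cdots$ be vectors in $W$ with $\Phi(u^k)\to0$. Suppose that for each $k$ there is $m_k$ with $u^k\le v\le D^{m_k}u^k$. Then $\mathfrak U_v$ is countably complete.*

*Proof.* Otherwise, let $g$ diverge along $\mathfrak U_v$, and define $s\in W$ by $s_i=u_i^{g(i)}$. The vector $s\vee u^k$ lies between $u^k$ and $v$, so its ultrafilter is $\mathfrak U_v$ by Lemma 4.2(e). It agrees with $u^k$ on $\{g\ge k\}\in\mathfrak U_v$. Lemma 4.2(a,b) gives
$$\Phi(s)\le\Phi(s\vee u^k)=\Phi(u^k)$$
for every $k$. This contradicts $\Phi(s)>0$. ∎

We can now bound the size of the society from below.

**Proposition 4.5.** *If $f$ is gapless and every $\mathfrak U_w$ is free, then $|N|\ge\kappa(T)$.*

*Proof.* The set $N$ carries a free ultrafilter, so it is infinite. Since $\Phi$ is nondecreasing with infimum 0, there are $w^0\ge w^1\ge\cdots$ in $W$ with $\Phi(w^k)\to0$.

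*Type I.* Suppose that $N=\mathbb N$, and put $v_i=w^i_i$. Each set $\{v\le w^k\}$ is cofinite, so it belongs to $\mathfrak U_v$. Lemma 4.2(d) gives $\Phi(v)\le\Phi(w^k)$ for all $k$, a contradiction.

*Type II.* Suppose that $|N|<\mathfrak b$. Take $c$ from Definition 3.2 and put
$$g_i(k)=\min\{m:D^mw_i^k\ge c\}.$$
The family $(g_i)_{i\in N}$ is bounded by some sequence $(m_k)$. For each $i$ we then have $D^{m_k}w_i^k\ge c$ for all but finitely many $k$. Hence
$$v_i=\min\Big\{c,\ \inf_kD^{m_k}w_i^k\Big\}$$
is positive. Put $u^k=w^k\wedge v$. These vectors decrease, $\Phi(u^k)\to0$, and
$$u^k\le v\le D^{m_k}w^k\wedge D^{m_k}v=D^{m_k}u^k.$$
By Lemma 4.4, the free ultrafilter $\mathfrak U_v$ is countably complete. Thus $|N|\ge\mu>\mathfrak b$, a contradiction.

*Type III.* Let $c=\inf_{a>0}Da$. Lemma 4.4 applies with $v=c$, $u^k=w^k\wedge c$ and $m_k=1$. So the free ultrafilter $\mathfrak U_c$ is countably complete, and $|N|\ge\mu$. ∎

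We turn to the constructions. For societies of size at least $\mu$, the usual ultraproduct suffices.

**Example 4.6.** Let $\mathfrak U$ be free and countably complete. Define $f_{\mathfrak U}(\mathbf R)(x,y)$ as the value that $R_i(x,y)$ takes on a member of $\mathfrak U$. On any finite set of alternatives, $f_{\mathfrak U}(\mathbf R)$ coincides with some $R_i$. So $f_{\mathfrak U}$ takes values in $\mathcal{LP}$, and is weakly and strongly Paretian and unanimous. It satisfies IIA and ignores finite coalitions. It is also continuous, being 1-Lipschitz.

In smaller societies we combine many ultrafilters, each with its own scale of intensity.

**Definition 4.7.** A *gauge* is a function $h:[0,1]^N\to[0,1]$ with $h(0)=0$ for which some free ultrafilter $\mathfrak U$ satisfies
$$\{u\le v\oplus w\}\in\mathfrak U\ \Longrightarrow\ h(u)\le\max\{h(v),h(w)\}.$$

**Proposition 4.8.** *Let $H$ be a well-ordered family of gauges. Suppose that $\Psi(w)=\max_{h\in H}h(w)$ exists for every $w\in[0,1]^N$ and is positive on $W$. Given a profile, put*
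$$r_h(x,y)=h(\mathbf r^+(x,y))-h(\mathbf r^+(y,x)).$$
*Then Lemma 3.3, applied to $(r_h)_{h\in H}$, defines an Arrovian function $f_H$. It ignores finite coalitions, its values are $\min$-linear, and $|r(x,y)|=\Psi(|\mathbf r(x,y)|)$.*

*Proof.* Let $h\in H$ have ultrafilter $\mathfrak U$. Taking $w=0$ in Definition 4.7 shows that $h$ has equal values on vectors that agree on a member of $\mathfrak U$.

One of $\mathbf r^+(x,y)$ and $\mathbf r^+(y,x)$ vanishes on a member of $\mathfrak U$, and there the other equals $|\mathbf r(x,y)|$. Hence
$$r_h^+(x,y)=h(\mathbf r^+(x,y)),\qquad |r_h(x,y)|=h(|\mathbf r(x,y)|).$$
By (1) and Definition 4.7, $r_h$ is $\min$-linear, so Lemma 3.3 applies.

IIA is immediate, and finite coalitions are ignored because the ultrafilters are free. If $\mathbf r(x,y)=w\in W$, then $r_h(x,y)=h(w)$ for all $h$, so $r(x,y)=\Psi(w)>0$. ∎

We are ready for the main result.

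**Theorem 4.9.** *For every t-norm $T$, the following are equivalent.*

(i) *$|N|\ge\kappa(T)$.*

(ii) *There is a sovereign, strongly Paretian Arrovian function that ignores finite coalitions.*

(iii) *There is a gapless, finitely anonymous Arrovian function.*

*Proof.* Clearly (ii) implies (iii). Lemma 4.3 and Proposition 4.5 show that (iii) implies (i). For type III, Example 4.6 shows that (i) implies (ii).

Assume, then, that $T$ is of type I or II and that $|N|\ge\kappa(T)$. Split $N$ into a countably infinite set $N_0$, identified with $\{1,2,\dots\}$, and a set $N_1$ with $|N_1|=|N|$.

*Step 1: a gauge that takes every value.* Since $\inf_{a>0}Da=0$, there is a sequence $1=c_0>c_1>\cdots$ tending to 0 with $Dc_{j+1}\le c_j$. Put $\ell(a)=\max\{j:a\le c_j\}$ for $a>0$, and $\ell(0)=\infty$. Then $\ell$ is nonincreasing, $\ell(c_j)=j$, and
$$\ell(a\oplus b)\ge\min\{\ell(a),\ell(b)\}-1.\tag{3}$$
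Choose a free ultrafilter $\mathfrak V$ containing $N_0$, and define
$$h_0(w)=\lim_{n\to\mathfrak V}2^{-\ell(w_n)/n}.$$
By (3), and because $2^{1/n}\to1$, this is a gauge. It equals 1 whenever $\inf_iw_i>0$. For $t\in(0,1]$, it equals $t$ when $w_n=c_{\lfloor n\log_2(1/t)\rfloor}$ for all $n\in N_0$.

*Step 2: countably many scales that detect every positive vector.* We find vectors $s^k\in(0,1]^{N_1}$, $k\ge1$, such that the sets
$$E_{k,m}(w)=\{i\in N_1:w_i>D^ms^k_i\}$$
have the following property:
$$\text{for each }w\in W\text{ there is }k\text{ such that }E_{k,m}(w)\text{ is infinite for all }m.\tag{4}$$

For type I, let $s^k$ be a positive constant with $D^ms^k<1/k$ for all $m$. Since $N_1$ is uncountable, one of the sets $\{i\in N_1:w_i\ge1/k\}$ is infinite. This proves (4).

For type II, choose an unbounded family $(g_i)_{i\in N_1}$ and put $s_i^k=c_{g_i(k)}$. Suppose that (4) fails for $w$. Choose $m_k$ with $E_{k,m_k}(w)$ finite, and let $E$ be the countable union of these sets. For $i\in N_1\setminus E$ and every $k$, (3) gives
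$$\ell(w_i)\ge\ell(D^{m_k}c_{g_i(k)})\ge g_i(k)-m_k.$$
Thus $g_i(k)\le m_k+k$ whenever $k\ge\ell(w_i)$, and $(g_i)_{i\in N_1\setminus E}$ is bounded. The countable family $(g_i)_{i\in E}$ is also bounded. So the whole family is bounded, a contradiction.

*Step 3: the function.* For each $k\ge1$ and each free ultrafilter $\mathfrak U$ containing $N_1$, define
$$h_{k,\mathfrak U}(w)=\begin{cases}1/k&\text{if }E_{k,m}(w)\in\mathfrak U\text{ for all }m,\\0&\text{otherwise.}\end{cases}$$
This is a gauge. Indeed, if it vanishes at $v$ and $w$, then for some $m$ both vectors are at most $D^ms^k$ on a member of $\mathfrak U$. On that set, $v\oplus w\le D^{m+1}s^k$.

Let $H$ consist of $h_0$ and all the $h_{k,\mathfrak U}$, well-ordered in any way. The maximum $\Psi(w)$ exists because every nonempty subset of $\{0,1,\frac12,\frac13,\dots\}$ has a largest element. Given $w\in W$, take $k$ as in (4). The sets $E_{k,m}(w)$ are infinite and decrease with $m$, so some free ultrafilter contains them all. Hence $\Psi(w)\ge1/k$. By Proposition 4.8, $f_H$ is Arrovian and ignores finite coalitions.

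*Step 4: sovereignty and strong Pareto.* Given $t\in(0,1]$, choose $K$ with $1/K\le t$. Define $w\in W$ on $N_0$ so that $h_0(w)=t$, and on $N_1$ as $s^1\wedge\dots\wedge s^K$. Then $h_{k,\mathfrak U}(w)=0$ for $k\le K$, and $h_{k,\mathfrak U}(w)\le t$ for $k>K$. So $\Psi(w)=t$, and $f_H$ is sovereign.

The strong Pareto inequality is trivial unless $w=\mathbf r(x,y)$ belongs to $W$. If $\inf_iw_i>0$, then $\Psi(w)=1$. If $\inf_iw_i=0$, then $\Psi(w)>\inf_iw_i$. In both cases $r(x,y)\ge r_i(x,y)$ for some $i$, and hence $P_{f_H(\mathbf R)}(x,y)\ge P_{R_i}(x,y)$. ∎

For the familiar t-norms, the theorem reads as follows.

**Corollary 4.10.** *Consider the statement that $N$ admits a gapless, finitely anonymous Arrovian function.*

(a) *If $N$ is countable, it is false for every t-norm.*

(b) *For the minimum, it holds exactly when $N$ is uncountable.*

(c) *For the product and Łukasiewicz t-norms, it holds when $|N|\ge2^{\aleph_0}$. For $|N|=\aleph_1$ it is independent of ZFC, provided that ZFC is consistent.*

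(d) *For the drastic t-norm, it holds for some society if and only if a measurable cardinal exists.*

*Proof.* Combine Theorem 4.9 with the facts about $\mathfrak b$ and $\mu$ in Section 2. ∎

**Remark 4.11.** It matters that gaplessness refers to pairs on which nobody is indifferent. Let $T$ be of type I or II, let $N$ be countably infinite, and let $N_0\subseteq N$ be infinite with infinite complement. Take a free ultrafilter $\mathfrak U$ not containing $N_0$. Combine $h_0$ with the gauge that equals 1 if $\{w>0\}\in\mathfrak U$ and 0 otherwise. The resulting function attains every degree, but its intermediate degrees occur only when a coalition in $\mathfrak U$ is indifferent.

## 5 Unanimous and continuous aggregation

A sovereign function attains every degree, but it need not reproduce a degree on which everybody agrees. That stronger requirement depends on a different feature of the t-norm.

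**Definition 5.1.** A number $e\in(0,1)$ is a *splitting point* if $a\oplus b=b$ whenever $a<e<b$. We say that $T$ *splits near 1* if there are arbitrarily small splitting points.

Small intensities correspond to degrees near 1, which explains the name. The minimum splits near 1. The nilpotent minimum is also of type I, but it has no splitting point.

A unanimous function satisfies $\Phi(t)=t$ for all constants $t\in(0,1]$. The next lemma shows that its ultrafilter is constant over any range of social intensities that avoids the splitting points.

**Lemma 5.2.** *Let $f$ be unanimous and Arrovian. Suppose that $0\le a<c<1$ and that $(a,c]$ contains no splitting point. Then $\mathfrak U_u=\mathfrak U_c$ whenever $\Phi(u)\in(a,c]$. If, moreover, $\mathfrak U_c$ is not countably complete, there is $u\in W$ with $u_i>a$ for all $i$ and $\Phi(u)\le a$.*

*Proof.* For each $t\in(a,c]$ there are numbers $p<t<q$ with $p\oplus q>q$. Necessarily $p>0$. We claim that $\mathfrak U_u=\mathfrak U_q$ whenever $p<\Phi(u)<q$.

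Put $v=u\vee p$ and $w=u\vee q$, so that $v\le w$. By Lemma 4.2(c),
$$\mathfrak U_v=\mathfrak U_u,\qquad\mathfrak U_w=\mathfrak U_q,\qquad\Phi(w)=q.$$
Suppose that $A\in\mathfrak U_q\setminus\mathfrak U_u$. Give $A$ the preference $xzy(w,v,w\oplus v)$, and $A^c$ the preference $xyz(w,v,w)$. Society prefers $x$ to $y$ by weak Pareto, and $y$ to $z$ because $A^c\in\mathfrak U_v$. Writing $s=\mathbf r(x,y)$, we obtain $\Phi(s)\le\Phi(w)=q$ from (2).

On the other hand, $s\ge p\oplus q$ on $A$, and $A\in\mathfrak U_q=\mathfrak U_{p\oplus q}$ by Lemma 4.2(e). So Lemma 4.2(d) gives $\Phi(s)\ge p\oplus q>q$. This contradiction proves the claim.

By the claim, $t\mapsto\mathfrak U_t$ is locally constant on the interval $(a,c]$, and hence constant. The claim also gives $\mathfrak U_u=\mathfrak U_{\Phi(u)}$ when $\Phi(u)\in(a,c]$. This proves the first assertion.

For the second, let $g$ diverge along $\mathfrak U_c$ and put $u=a+(c-a)/(1+g)$. Then $\Phi(u)\le c$. If $\Phi(u)>a$, then $\mathfrak U_u=\mathfrak U_c$. Lemma 4.2(d) then gives $\Phi(u)\le a+(c-a)/(1+k)$ for every $k$, a contradiction. ∎

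**Theorem 5.3.** *A unanimous, finitely anonymous Arrovian function exists if and only if at least one of the following holds:*

(i) *$|N|\ge\mu$;*

(ii) *$N$ is uncountable, and $T$ is left-continuous and splits near 1.*

*In either case, the function can be chosen to ignore finite coalitions.*

*Proof. Necessity.* Let $f$ be such a function and suppose that $|N|<\mu$. By Theorem 4.9, $N$ is uncountable. By Lemma 4.3, no $\mathfrak U_w$ is countably complete. If $T$ did not split near 1, Lemma 5.2 with $a=0$ would give $u\in W$ with $\Phi(u)\le0$, which is impossible.

Left-continuity of $T$ means right-continuity of $\oplus$. Fix $a\in[0,1)$ and $b\in(0,1]$, and put $L=\inf_{a'>a}(a'\oplus b)$. We must show that $L\le a\oplus b$.

If some interval $(a,c]$ with $a<c<1$ has no splitting point, take $u$ from Lemma 5.2. Lemma 4.2(a) gives
$$L=\Phi(L)\le\Phi(u\oplus b)\le\Phi(u)\oplus b\le a\oplus b.$$
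Otherwise, splitting points accumulate at $a$ from above. For all $a'>a$ sufficiently close to $a$, some splitting point then lies strictly between $a'$ and $b$. So $a'\oplus b=\max\{a',b\}$, and $L=\max\{a,b\}\le a\oplus b$.

*Sufficiency.* Case (i) is Example 4.6. In case (ii), choose splitting points $e_1>e_2>\cdots$ tending to 0, and put
$$I_k=\{a:a\oplus b=b\text{ for all }b>e_k\}.$$
Then $[0,e_k)\subseteq I_k\subseteq[0,e_k]$, and $I_k$ is closed under $\oplus$ by associativity. For each free ultrafilter $\mathfrak U$ we therefore have a gauge
$$h_{k,\mathfrak U}(w)=\begin{cases}e_k&\text{if }\{i:w_i\notin I_k\}\in\mathfrak U,\\0&\text{otherwise.}\end{cases}$$
Fix a free ultrafilter $\mathfrak V$, and well-order these gauges so that all the $h_{k,\mathfrak V}$ come first. Their maximum always exists. It is positive on $W$, because some set $\{w>e_k\}$ is infinite. Given a profile, let $\rho$ be the $\min$-linear preference supplied by Proposition 4.8.

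We keep the order of $\rho$ and adjust its intensities. Put $d(x,y)=\lim_{i\to\mathfrak V}|r_i(x,y)|$. Since $\oplus$ is monotone and right-continuous,
$$d(x,z)\le d(x,y)\oplus d(y,z).$$
If $d(x,y)>e_k$, the gauge $h_{k,\mathfrak V}$ gives $|\rho(x,y)|\ge e_k$. So $d$ vanishes wherever $\rho$ does. Define
$$r(x,y)=\operatorname{sgn}\rho(x,y)\cdot\max\{|\rho(x,y)|,d(x,y)\}.$$

To see that $r$ is $T$-linear, we check (2) for $x\succsim y\succsim z$. The upper bound holds because both $|\rho|$ and $d$ satisfy it. For the lower bound, it suffices to show that $d(x,y)$ and $d(y,z)$ are at most $r(x,z)$.

Consider $d(x,y)$, and assume that $d(x,y)>\rho(x,z)$, as otherwise there is nothing to prove. Then $0<\rho(x,y)\le\rho(x,z)=e_k$ for some $k$, and also $0\le\rho(y,z)\le e_k$. If $h_{k,\mathfrak V}$ is nonzero on the intensities of $\{x,y\}$ or of $\{y,z\}$, it is the first maximizing gauge for that pair, so it determines the sign of $\rho$ there. Consequently, for all $i$ in some member of $\mathfrak V$,
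$$r_i(x,y)>e_k\quad\text{and}\quad r_i^+(z,y)\in I_k.$$
For such $i$ we have $r_i^+(x,z)\ge r_i(x,y)$. Otherwise we could choose $b$ with $\max\{e_k,r_i^+(x,z)\}<b<r_i(x,y)$, and (1) would give
$$r_i(x,y)\le r_i^+(x,z)\oplus r_i^+(z,y)\le b\oplus r_i^+(z,y)=b.$$
Taking limits, $d(x,y)\le d(x,z)\le r(x,z)$. The argument for $d(y,z)$ is the same, using $r_i^+(y,z)\le r_i^+(y,x)\oplus r_i^+(x,z)$.

Thus $r\in\mathcal{LP}$. The function so defined is Arrovian and ignores finite coalitions. Finally, suppose that $r_i(x,y)=t>0$ for all $i$. A gauge $h_{k,\mathfrak U}$ is nonzero at $t$ only if $e_k\le t$. Hence $0<\rho(x,y)\le t=d(x,y)$, and $r(x,y)=t$. If every $r_i(x,y)$ is 0, then $r(x,y)=0$. So the function is unanimous. ∎

Under continuity the t-norm no longer matters. The dictatorship conclusion of [17] is then restored, and it extends far beyond finite societies.

**Theorem 5.4.** *For every t-norm, a continuous non-dictatorial Arrovian function exists if and only if $|N|\ge\mu$.*

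*Proof.* Example 4.6 gives sufficiency. Conversely, let $f$ be continuous and Arrovian, and fix $x\ne y$. For $p\in[-1,1]^N$, let $F(p)$ be the social value $r(x,y)$ when $\mathbf r(x,y)=p$. Placing the other alternatives at the bottom, as in Section 3, shows that $F$ is continuous for the supremum norm.

For $A\subseteq N$, let $\sigma_A$ equal 1 on $A$ and $-1$ elsewhere. The map $w\mapsto F(\sigma_Aw)$ is continuous and never vanishes on the convex set $W$, so its sign is constant. Therefore all the $\mathfrak U_w$ equal one ultrafilter $\mathfrak U$.

As the constant $t$ decreases to 0, both $F(t)=\Phi(t)$ and $F(-t)=-\Phi(t)$ tend to $F(0)$. Hence $\Phi(t)\to0$. If some $g$ diverged along $\mathfrak U$, Lemma 4.2(d) would give $\Phi(1/(1+g))\le\Phi(t)$ for all $t\in(0,1]$, which is impossible. So $\mathfrak U$ is countably complete.

If $|N|<\mu$, it follows that $\{j\}\in\mathfrak U$ for some $j$. Suppose that $p_j>0$, and let $p^\varepsilon$ be $p$ with its zero coordinates replaced by $\varepsilon>0$. By Lemma 4.2(d),
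$$F(p^\varepsilon)=\Phi(|p^\varepsilon|)\ge\Phi(p_j)>0.$$
Letting $\varepsilon\to0$ gives $F(p)>0$. Since $\mathfrak U$ does not depend on the pair $x,y$, individual $j$ is a dictator. ∎

## 6 Conclusions

With crisp preferences, every infinite society admits a finitely anonymous Arrovian function. With complete fuzzy preferences this remains true if we accept a gap between indifference and the social preferences that arise from strict agreement. Theorem 4.9 gives the exact size of society needed to close that gap. Below that size, Proposition 4.5 says more: every gapless Arrovian function has an intensity vector at which a single individual decides every pair.

The results also separate t-norms that behave alike in other fuzzy models. The minimum and the product both lack zero divisors, so they fall on the same side of the criterion in [7]. Here, a unanimous, finitely anonymous Arrovian function needs $\aleph_1$ individuals under the minimum and measurably many under the product.

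## 7 Future Research

Completeness of the social preference is what produces the ultrafilters $\mathfrak U_w$. We do not know which thresholds arise for the $S$-connected preferences of [17] when the t-conorm $S$ has 1-divisors. We have also allowed every profile. If the society is a measure space and only measurable profiles are admitted, it would be interesting to find the property of the measure that takes the place of the condition $|N|\ge\mathfrak b$.

## References

[1] K. J. Arrow. *Social Choice and Individual Values*, 2nd ed. Wiley, 1963.

[2] A. Banerjee. Fuzzy preferences and Arrow-type problems in social choice. *Social Choice and Welfare* 11 (1994), 121–130.

[3] K. Basu and T. Mitra. Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian. *Econometrica* 71 (2003), 1557–1563.

[4] A. Blass. Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, Springer, 2010.

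[5] N. Brunner and H. R. Mihara. Arrow's theorem, Weglorz' models and the axiom of choice. *Mathematical Logic Quarterly* 46 (2000), 335–359.

[6] D. E. Campbell. Intergenerational social choice without the Pareto principle. *Journal of Economic Theory* 50 (1990), 414–423.

[7] C. Duddy, J. Perote-Peña and A. Piggins. Arrow's theorem and max-star transitivity. *Social Choice and Welfare* 36 (2011), 25–34.

[8] B. Dutta. Fuzzy preferences and social choice. *Mathematical Social Sciences* 13 (1987), 215–229.

[9] B. Eastaugh. Arrow's theorem, ultrafilters, and reverse mathematics. arXiv:2306.06471.

[10] P. C. Fishburn. Arrow's impossibility theorem: concise proof and infinite voters. *Journal of Economic Theory* 2 (1970), 103–106.

[11] A. W. Hager. The σ-property in C(X). *Commentationes Mathematicae Universitatis Carolinae* 57 (2016), 231–239.

[12] P. J. Hammond. Equity, Arrow's conditions, and Rawls' difference principle. *Econometrica* 44 (1976), 793–804.

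[13] T. Jech. *Set Theory*, 3rd ed. Springer, 2003.

[14] A. P. Kirman and D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *Journal of Economic Theory* 5 (1972), 267–277.

[15] E. P. Klement, R. Mesiar and E. Pap. *Triangular Norms*. Kluwer, 2000.

[16] H. R. Mihara. Anonymity and neutrality in Arrow's theorem with restricted coalition algebras. *Social Choice and Welfare* 14 (1997), 503–512.

[17] A. Raventós-Pujol. Fuzzy Arrovian theorems when preferences are complete. arXiv:2111.03010, 2021.
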